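\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hip}{\mathcal{H}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ve}[1]{\boldsymbol{#1}}

\begin{document}

\title{The communication cost of noncoherent distributed source detection under noise uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of $N\geq2$ sensors that must decide, without a fusion center, whether a white Gaussian source is present in white Gaussian noise. The noise powers and the channel phases are unknown, so only the spatial correlation of the measurements reveals the source. Suppose that the signal-to-noise ratio is at least $c\leq1$ at every node, that all nodes hear every transmitted bit, and that the observation window may be chosen freely. We prove that the total number of bits needed to reach a fixed error probability is, up to constant factors,
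\[c^{-4/3}+c^{-2}N^{-1/2}.\]
The lower bound holds for any number of samples and any number of rounds, even when each speaker is chosen according to the previous bits. Cooperation thus divides the two-node cost $c^{-2}$ by $\sqrt N$ until it reaches a floor of order $c^{-4/3}$. The optimal order is attained with a window proportional to the number of bits. It is also attained by energy detectors of any fixed time-bandwidth product, with an exponentially long window. In contrast, protocols in which all nodes send equally many bits need at least of order $c^{-3/2}$ bits.
\end{abstract}

\section{Introduction}

A random source has two effects on a wireless sensor network (WSN). It raises the power received by each node, and it correlates the measurements of different nodes. The first effect is cheap to exploit, since each node can summarize it in one number. However, it is useless once the signal-to-noise ratio (SNR) falls below the relative uncertainty in the noise power, a phenomenon known as the SNR wall \cite{tandra}. Below the wall, a detector must rely on the second effect, as covariance-based detectors do \cite{zeng}. No node can observe that effect alone, so it has to be paid for in communication.

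This cost is visible in the fully distributed detector of Maya and Rey Vega \cite{maya19}, which is our starting point. They equip the nodes with energy detectors, in order to avoid network-wide phase synchronization, and they aim to exploit the spatial correlation of the measured energies. The term of their generalized likelihood ratio that carries the correlation needs one consensus run per time slot. They replace it with a function of local time averages. In later work \cite{maya20} they use only the marginal distributions, and they note that distributed eigenvalue detectors are expensive. Two questions follow. How many bits does it take to exploit spatial correlation without a phase reference? Does the restriction to energy detectors increase that number?

Testing against independence under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{ac}. The closest earlier result is due to Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}, who built on \cite{lcv}. They showed that two parties with unlimited samples need of order $\rho^{-2}$ bits to detect a correlation $\rho$, even with interaction. This settles our problem for $N=2$. Two-party vector testing is treated in \cite{st}, and covariance estimation from split features in \cite{rya}. The multiparty bounds of \cite{bgmnw} concern inputs that are independent given the hypothesis, which is not the case here. To our knowledge, the cost of detecting a common source with many nodes and unknown phases had not been determined.

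\subsection{Main contributions}

First, we determine this cost up to constant factors. For a fixed error probability, a single-hop broadcast network, an unrestricted window and SNR at least $c\le 1$ at every node, it is $c^{-4/3}+c^{-2}N^{-1/2}$ (Theorem~\ref{th:main}). The main part is the lower bound, which covers fully interactive protocols and also allows unequal SNRs (Theorem~\ref{th:conv}).

Second, we show that energy detectors with a fixed time-bandwidth product attain this order if an exponentially long window is available. One node broadcasts the index of its most energetic slot, and the other nodes vote on that slot. The idea of sending the index of an extreme sample is due to Hadar and Shayevitz \cite{hs}, and it has been used for two-sensor detection in \cite{weiss}.

Third, we show that large networks must be loaded unevenly. If all nodes send equally many bits, as in quantized consensus with a fixed schedule and word length, the cost is at least of order $c^{-3/2}$ (Theorem~\ref{th:equal}).

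The difficulty in the lower bound is that unknown phases make the evidence a second-order quantity, whereas the inequality of \cite{hlps} is of first order. We insert extra messages into the protocol, after which the evidence is controlled by a Fisher information. We then bound that Fisher information by a product of two first-order quantities. Inserting cleanup messages is an idea of Girish, Sinha, Tal and Wu \cite{gstw}, who used it to control low-order moments in two-party protocols. Our messages enforce a logarithmic Sobolev inequality instead, through a decrement argument in the spirit of Austin \cite{austin}.

\subsection{Organization}

Section~II describes the model. Section~III states the results and presents the detector. Section~IV derives the lower bound from four lemmas, and Section~V concludes. The appendices contain the analysis of the detector, the proofs of the lemmas and the proof of Theorem~\ref{th:equal}.

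\subsection{Notation}

Logarithms are natural and $[1:N]=\{1,\dots,N\}$. We write $H$, $I$, $D$ and $\TV$ for entropy, mutual information, relative entropy and total variation distance. The standard Gaussian law on $\R^d$ is $\gamma$, and $\CN$ denotes a circular complex Gaussian law. For $f\ge0$ and $\xi\sim\gamma$, let
\[
\Ent_\nu(f)=\int f\log f\,d\nu-\int f\,d\nu\,\log\int f\,d\nu,\qquad
\mathsf T_\beta f(x)=\Ex f\big(\beta x+\sqrt{1-\beta^2}\,\xi\big).
\]
The letter $C$ denotes an absolute constant that may change from line to line. In particular, it never depends on the number of samples.

\section{Model}

We use the signal model of \cite{maya19} in discrete time, before any Gaussian approximation of the energies. Node $k\in[1:N]$ observes $\ve y_k\in\mathbb C^n$, where
\begin{equation}
\Hip_0:\ \ve y_k=\ve v_k,\qquad\qquad \Hip_1:\ \ve y_k=h_k\ve s+\ve v_k .
\label{eq:model}
\end{equation}
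The source $\ve s\sim\CN(\ve 0,\mathbf I_n)$ and the noises $\ve v_k\sim\CN(\ve 0,\sigma_k^2\mathbf I_n)$ are independent. The gains $h_k\in\mathbb C$ and the noise powers $\sigma_k^2>0$ are constant and unknown. The SNR of node $k$ is $c_k=|h_k|^2/\sigma_k^2$. An \emph{energy detector} with time-bandwidth product $M$ divides a window of $n=LM$ samples into $L$ slots and retains only the energy in each slot.

In a \emph{$B$-bit protocol}, the nodes broadcast one bit at a time, without errors, and at most $B$ bits are sent in total. Each bit may depend on the speaker's observation, on the previous bits, and on private or shared random coins. The previous bits and the shared coins determine who speaks next, when the protocol stops, and the final decision. All nodes therefore reach the same decision. The \emph{transcript} $\Pi$ consists of the transmitted bits and the shared coins.

For $0<\delta<1/2$, a protocol is \emph{$(c,\delta)$-reliable} if its false alarm probability is at most $\delta$ for all noise powers, and its miss probability is at most $\delta$ whenever $\min_kc_k\geq c$. Let $B^*_\delta(N,c)$ be the least $B$ for which a $(c,\delta)$-reliable $B$-bit protocol exists for some window length $n$.

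\begin{remark}
In \cite{maya19} the noise power is taken to be known or estimated. If it were known exactly, one bit would suffice for a long enough window. Our lower bounds use only two noise levels per node, with ratio $1+c_k$, so they apply as soon as the calibration error is that large. They also apply to multihop networks with a fixed transmission schedule, because letting all nodes hear every bit can only help. Our upper bounds assume a single hop.
\end{remark}

\section{The cost of exploiting spatial correlation}

\subsection{Optimal number of bits}

\begin{theorem}\label{th:main}
For every $\delta\in(0,1/2)$ there are positive constants $\kappa_\delta,C_\delta$ such that, for all $N\geq2$ and $c\in(0,1]$,
\begin{equation}
\kappa_\delta\Big(\frac1{c^{4/3}}+\frac1{c^2\sqrt N}\Big)\le B^*_\delta(N,c)\le C_\delta\Big(\frac1{c^{4/3}}+\frac1{c^2\sqrt N}\Big).
\label{eq:main}
\end{equation}
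The upper bound is attained by a $B$-bit protocol that uses $n\le B$ samples per node. For each fixed $M$, it is also attained with energy detectors and $2^{O(B)}$ slots, with a constant $C_\delta$ that then depends on $M$.
\end{theorem}

The lower bound holds even if the SNRs are known and each phase is known to be $0$ or $\pi$. Fix $c_1,\dots,c_N\in(0,1]$ and consider two laws for the observations:
\begin{itemize}
\item $P$ is $\Hip_1$ with $\sigma_k^2=1$ and $h_k=\epsilon_k\sqrt{c_k}$, where the $\epsilon_k$ are independent uniform signs;
\item $Q$ is $\Hip_0$ with $\sigma_k^2=1+c_k$.
\end{itemize}

\begin{theorem}\label{th:conv}
Let $N\ge2$, $c=\max_kc_k\le 1$, $N_{\rm e}=\sum_kc_k/c$ and $\bar B=B+c^{-1}\log(e/c)$. For every $n$ and every $B$-bit protocol,
\begin{equation}
\TV(P_\Pi,Q_\Pi)\leq C\big(c^4\bar B^2\min\{N_{\rm e},B\}\big)^{1/4}.
\label{eq:conv}
\end{equation}
\end{theorem}

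\begin{remark}
The quantity $N_{\rm e}$ counts the nodes that effectively hear the source. For a source inside a planar grid of fixed spacing, with path-loss exponent above $2$, it stays bounded as $N$ grows. Of order $c^{-2}$ bits are then necessary, whatever the size of the network.
\end{remark}

\subsection{An order-optimal detector}

Algorithm~\ref{alg} attains the upper bound. Node $1$ acts as a leader, and $N_{\rm v}$ other nodes vote. The parameters are
\begin{equation}
N_{\rm v}=\min\{N-1,\lceil c^{-4/3}\rceil\},\qquad m=\big\lceil A\,c^{-2}N_{\rm v}^{-1/2}\big\rceil ,
\label{eq:param}
\end{equation}
and the constants $A$, $R$, $\kappa$ are chosen in Appendix~\ref{app:upper}. The algorithm sends $R(m+N_{\rm v})$ bits.

\begin{algorithm}[t]
\caption{Selection and voting}\label{alg}
\begin{algorithmic}[1]
\For{$R$ rounds, each on fresh samples}
\State \emph{Energy version.} Node $1$ broadcasts the index of the most energetic of its next $2^m$ slots. Let $\ve y_k^*$ be that slot at node $k$, and let $\ve y_k^0$ be one further slot.
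\State \emph{Short-window version.} Node $1$ instead broadcasts the signs $b_1,\dots,b_m$ of the real parts of its next $m$ samples. Let $\ve y_k^*=m^{-1/2}\sum_lb_ly_{k,l}$, and let $\ve y_k^0$ be one further sample.
\State Each node $k\in[2:N_{\rm v}+1]$ broadcasts the vote $1\{\|\ve y_k^*\|>\|\ve y_k^0\|\}$.
\EndFor
\State Decide $\Hip_1$ if the average vote is at least $\frac12+\frac{\kappa}{2\sqrt{N_{\rm v}}}$, and $\Hip_0$ otherwise.
\end{algorithmic}
\end{algorithm}

The leader's $m$ bits point to a component of the source with energy of order $cm$. This biases each vote by order $c^2m$, and the bias is detectable when $N_{\rm v}c^4m^2$ is large. Balancing $m$ against $N_{\rm v}$ gives the exponent $4/3$. Under $\Hip_0$ the votes are fair coins, so the false alarm probability does not depend on the noise powers.

\begin{remark}\label{rem:coh}
If the phases were known, $O(c^{-1}+c^{-2}/N)$ bits would suffice (Appendix~\ref{app:upper}). By Theorem~\ref{th:main}, the lack of a phase reference therefore costs a polynomial factor in large networks. Once that reference is missing, energy detection with fixed $M$ costs only a constant factor in bits.
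\end{remark}

\subsection{Protocols with equal loads}

In Algorithm~\ref{alg} one node sends a constant fraction of all the bits. The next result, proved in Appendix~\ref{app:equal}, shows that equal loads cannot reach the floor $c^{-4/3}$.

\begin{theorem}\label{th:equal}
Let $N\geq2$, $c\in(0,1]$ and $\delta\in(0,1/2)$. If a $(c,\delta)$-reliable protocol lets each node send at most $\ell$ bits, then, for a constant $\kappa'_\delta>0$,
\[
N\ell\geq\kappa'_\delta\max\Big\{\frac{\sqrt N}{c},\frac1{c^2\sqrt N}\Big\}\geq\kappa'_\delta\,c^{-3/2}.
\]
\end{theorem}

\section{Lower bound for interactive protocols}

\subsection{Smooth protocols}

Let $d=2n$ and $\rho_k=c_k/(1+c_k)$. By stacking real and imaginary parts and rescaling, we turn $\ve y_k$ into a vector $Y_k\in\R^d$ that has law $\gamma$ under both $P$ and $Q$. In Sections IV-A to IV-C we assume $c\le1/8$ and set
\[
r_k=2\rho_k,\qquad \lambda_k=\frac{r_k}{1-r_k}\in[2c_k,3c_k],\qquad \lambda=\max_k\lambda_k,\qquad \Lambda=\sum_k\lambda_k .
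\]
We give each node a less noisy observation $X_k$. Under $Q$ the $X_k$ are independent with law $\gamma$. Under $P$,
\begin{equation}
X_k=\epsilon_k\sqrt{1-r_k}\,\big(\sqrt{\lambda_k}\,S+V_k\big),
\label{eq:X}
\end{equation}
where $S,V_1,\dots,V_N\sim\gamma$ are independent of each other and of $\epsilon=(\epsilon_1,\dots,\epsilon_N)$. Under both laws we can realize $Y_k=(X_k+\xi_k)/\sqrt2$ with independent $\xi_k\sim\gamma$. For each $j$, define $Z_j$ by
\begin{equation}
S=\sqrt{r_j}\,\epsilon_jX_j+\sqrt{1-r_j}\,Z_j .
\label{eq:Z}
\end{equation}
Under $P$, the vectors $X_j$, $Z_j$ and $(V_i)_{i\ne j}$ are independent, have law $\gamma$, and are independent of $\epsilon$. Expectations and information quantities refer to $P$ unless stated otherwise.

We will use the standard inequality
\begin{equation}
\Big\|\int x\,d\mu(x)\Big\|^2\le2D(\mu\|\gamma).
\label{eq:mean}
\end{equation}
Let $F(x)=\Ex\varphi(x+\xi)$, where $0\le\varphi\le1$ is not almost everywhere zero. Then $\nabla\log F(x)$ is the mean of a law whose density relative to $\gamma$ is at most $1/F(x)$. Hence
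\begin{equation}
\|\nabla\log F\|^2\le2\log(1/F).
\label{eq:smooth}
\end{equation}
In particular, $\sqrt{2\log(1/F)}$ is $1$-Lipschitz and $\nabla\log F$ grows at most linearly.

A \emph{channel} is a finite family $q=(q_u)$ of nonnegative functions on $\R^d$ with sum $1$. It is \emph{regular} if each $\sqrt{q_u}$ is locally Lipschitz with gradient in $L^2(\gamma)$. For an input law $\nu$ with bounded density relative to $\gamma$, let $H_\nu(q)$ be the output entropy and put
\[
I_\nu(q)=\sum_u\Ent_\nu(q_u),\qquad J_\nu(q)=4\sum_u\int\|\nabla\sqrt{q_u}\|^2d\nu .
\]
These are the mutual information and the Fisher information of the output about the input. Gross's logarithmic Sobolev inequality \cite{bgl} gives
\begin{equation}
I_\gamma(q)\le\tfrac12J_\gamma(q).
\label{eq:lsi}
\end{equation}

Suppose that output $u$ has probability $p_u$ and posterior $\nu_u$, and is followed by a regular channel $q^{(u)}$ applied to the same input. The composite channel $q'$ is regular, and
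\begin{equation}
\Phi_\nu(q')=\Phi_\nu(q)+\sum_up_u\Phi_{\nu_u}(q^{(u)})\qquad\text{for }\Phi\in\{H,I,J\}.
\label{eq:chain}
\end{equation}
For $J$, this holds because the cross terms vanish when $\sum_{u'}q^{(u)}_{u'}=1$.

A \emph{smooth protocol} is a finite rooted tree. Each internal vertex $\omega$ has a speaker $k(\omega)$, who selects a child $\omega u$ by applying a regular channel to $X_{k(\omega)}$. The transcript $\Pi$ is the leaf reached. Vertices of probability zero are the same under $P$ and $Q$, and are ignored. Given the inputs, vertex $\omega$ is reached with probability $\prod_kf_{k,\omega}(X_k)$, where $f_{k,\omega}$ collects the factors due to node $k$. Put
\[
G_{j,\omega}(s)=\Ex\Big[\prod_{i\neq j}f_{i,\omega}(X_i)\,\Big|\,S=s\Big],\qquad
g_{j,\omega}(x)=\Ex\,G_{j,\omega}\big(\sqrt{r_j}\,\epsilon_jx+\sqrt{1-r_j}\,Z_j\big).
\]
The posterior of $X_j$ at $\omega$ is $\nu_{j,\omega}\propto f_{j,\omega}\,g_{j,\omega}\,\gamma$. If $k(\omega)\ne j$, the message at $\omega$ acts on $X_j$ as the channel $q^{j,\omega}=(g_{j,\omega u}/g_{j,\omega})_u$. This channel is regular by \eqref{eq:smooth}, since $G_{j,\omega}$ is even and $g_{j,\omega}$ is thus a rescaled Gaussian smoothing of it.

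\subsection{The information received by a node}

The mutual information and the Fisher information that the \emph{other} nodes' messages carry about $X_j$ are
\[
I_j=\sum_{\omega:\,k(\omega)\ne j}P(\omega)\,I_{\nu_{j,\omega}}(q^{j,\omega}),\qquad
J_j=\sum_{\omega:\,k(\omega)\ne j}P(\omega)\,J_{\nu_{j,\omega}}(q^{j,\omega}).
\]
Given $X_j$, the scores $\nabla\log q_u^{j,\omega}(X_j)$ along the path are martingale differences. Their sum is $\nabla\log g_{j,\Pi}(X_j)$. Gaussian integration by parts in $Z_j$ then gives
\begin{equation}
J_j=\Ex\|\nabla\log g_{j,\Pi}(X_j)\|^2=\lambda_j\,\Ex\|w_j\|^2,\qquad w_j=\Ex[\epsilon_jZ_j\mid X_j,\Pi].
\label{eq:w}
\end{equation}
We also need the information about the phase of node $j$ that is available to a well-informed observer:
\[
\eta_j=I(\epsilon_j;\Pi\mid X_j,Z_j,\epsilon_{-j}),\qquad \epsilon_{-j}=(\epsilon_i)_{i\neq j}.
\]

\begin{lemma}\label{lem:first}
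Every smooth protocol satisfies
\[
\text{(a) } D(P_\Pi\|Q_\Pi)\le\sum_jI_j,\qquad
\text{(b) } \sum_jJ_j\le2\lambda\Lambda H(\Pi),\qquad
\text{(c) } \sum_j\eta_j\le2\lambda\Lambda H(\Pi).
\]
\end{lemma}

Bound (b) makes no use of the randomness of the signs. However, $w_j$ in \eqref{eq:w} can be large only if the transcript reveals something about both $Z_j$ and $\epsilon_j$. This yields a second-order bound.

\begin{lemma}\label{lem:second}
If a smooth protocol has at most $e^b$ leaves, with $b\geq1$, then
\[
\sum_jJ_j\le C\lambda^2\Lambda\,b\,\big(\lambda b+\log(1/\lambda)\big).
\]
\end{lemma}

The two lemmas are proved in Appendices \ref{app:first} and \ref{app:second}.

\subsection{Cleaning the protocol}

It remains to bound $I_j$ by $J_j$. For a general protocol this can fail, because a node's own messages may split its posterior into distant clusters. We therefore let each speaker append a message that resolves such ambiguities. Define
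\[
\Gamma_\nu(q)=I_\nu(q)-J_\nu(q)-\tfrac12H_\nu(q),\qquad
\Gamma^*(\nu)=\sup_{q\text{ regular}}\Gamma_\nu(q)\geq0 .
\]

\begin{lemma}\label{lem:lsi}
Let $\nu$ have bounded density relative to $\gamma$. Every regular channel $q$ with $|q|$ outputs satisfies $I_\nu(q)\le C\big(J_\nu(q)+|q|\,\Gamma^*(\nu)\big)$.
\end{lemma}

\begin{lemma}\label{lem:clean}
Suppose that $\lambda\Lambda\le1/4$, and let $\alpha\in(0,1)$ and $\varepsilon>0$. Consider a deterministic $B$-bit protocol on $(Y_k)$, with $B\ge1$ and transcript $\Pi^{\rm o}$. There is a smooth protocol, with at most $e^{10B/\alpha}$ leaves and transcript $\Pi$, such that
\[
\TV(P_{\Pi^{\rm o}},Q_{\Pi^{\rm o}})\le\alpha+\TV(P_\Pi,Q_\Pi),\qquad
\sum_jI_j\le C\sum_jJ_j+\varepsilon .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:clean}.

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
We may assume $B\ge1$. By convexity of total variation, we may also fix all coins. Let $\Theta=c^4\bar B^2N_{\rm e}$. We first prove the bound $C\Theta^{1/4}$, for which we may assume $\Theta<1/64$. Since $\bar B\geq1/c$ and $N_{\rm e}\geq1$, we have $c^2\le c^2N_{\rm e}\le\Theta$. Hence $c<1/8$ and $\lambda\Lambda\le9c^2N_{\rm e}<1/4$.

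Apply Lemma~\ref{lem:clean}, and then Lemmas \ref{lem:first}(a) and \ref{lem:second} with $b=10B/\alpha$. The smooth protocol satisfies
\[
D(P_\Pi\|Q_\Pi)\le Cc^3N_{\rm e}\frac B\alpha\Big(\frac{cB}{\alpha}+\log\frac1c\Big)+\varepsilon\le\frac{C\Theta}{\alpha^2}+\varepsilon .
\]
Use Pinsker's inequality and let $\varepsilon\to0$. The total variation for the original protocol is then at most $\alpha+C\sqrt\Theta/\alpha$. Taking $\alpha=\Theta^{1/4}$ gives the bound $C\Theta^{1/4}$.

Next we replace $N_{\rm e}$ by $B+1\le2B$. A node with SNR $c$ can simulate one with SNR $c_k\le c$, under both $P$ and $Q$, by adding private noise and rescaling. We may therefore take all $c_k$ equal to $c$, which makes $P$ and $Q$ exchangeable. At most $B$ nodes speak in any execution. A network of $B+1$ nodes can thus run the protocol by assigning each new speaker's role to an unused node. By exchangeability, every transcript keeps its probability under both laws. The first part, applied to this network, completes the proof.
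\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Take all $c_k=c$. A reliable protocol has $\TV(P_\Pi,Q_\Pi)\geq1-2\delta$. By \eqref{eq:conv}, both $c^4\bar B^3$ and $c^4\bar B^2N$ are bounded below by a positive constant depending on $\delta$. This proves the claim with $\bar B$ in place of $B$. Since $\bar B-B=o(c^{-4/3})$ as $c\to0$, the claim holds for $B$ whenever $c\le c_0(\delta)$. For $c>c_0(\delta)$, the expression in \eqref{eq:main} is bounded, and $B\geq1$ suffices.
\end{proof}

\section{Conclusions}

With unknown noise powers and phases, a single-hop network with an unrestricted window needs of order $c^{-4/3}+c^{-2}N^{-1/2}$ bits to detect a white Gaussian source of SNR $c\le1$ at a fixed error probability. Interaction cannot improve this order, and adding nodes beyond about $c^{-4/3}$ does not reduce it. Energy detectors of fixed time-bandwidth product attain it with a long window. Equal-load protocols cannot attain it in large networks at low SNR.

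We have not determined the cost for windows much shorter than the optimal number of bits, or its dependence on $M$ for energy detectors. We also do not claim that Theorem~\ref{th:equal} is tight, or that Theorem~\ref{th:conv} is tight for every profile of unequal SNRs.

\appendices

\section{Analysis of the detector}\label{app:upper}

We treat both versions together, taking $M=1$ for the short-window version. Let $E_x=\|\ve a+\ve w\|^2$, where $\|\ve a\|^2=x$ and $\ve w\sim\CN(\ve0,\mathbf I_M)$. This is a gamma variable with random shape $M+\mathrm{Poisson}(x)$, so it is strictly stochastically increasing in $x$. Let $\Psi(x,x')$ be the probability that $E_x$ exceeds an independent copy of $E_{x'}$.

The smooth function $x\mapsto\Psi(x,x/2)$ equals $1/2$ at zero, exceeds $1/2$ for $x>0$, and tends to $1$ as $x\to\infty$. Its derivative at zero is $(p-1/2)/2$, where $p>1/2$ is the probability that a gamma variable of shape $M+1$ exceeds an independent one of shape $M$. Hence there is $\kappa=\kappa(M)>0$ such that
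\begin{equation}
\Psi(x,x')\geq\tfrac12+\kappa\min\{x,1\}\qquad\text{whenever }x'\le x/2 .
\label{eq:bias}
\end{equation}
Choose $R$ so that $e^{-R\kappa^2/2}\le\delta/2$. Under $\Hip_0$ the $RN_{\rm v}$ votes are independent fair coins. By Hoeffding's inequality, the false alarm probability is at most $\delta/2$.

Now assume $\Hip_1$ and consider one round. Let $\tilde{\ve y}=\ve y_1/(|h_1|^2+\sigma_1^2)^{1/2}$ and $\rho_1=c_1/(1+c_1)\geq c/2$. Then
\[
\ve s=\sqrt{\rho_1}\,e^{-\mathrm i\arg h_1}\tilde{\ve y}+\sqrt{1-\rho_1}\,\ve z,
\]
where $\tilde{\ve y}$ and $\ve z$ are independent standard complex Gaussian vectors. We use the superscripts $*$ and $0$ for these vectors as in Algorithm~\ref{alg}. The selection depends only on $\tilde{\ve y}$, so $\ve z^*$ and $\ve s^0$ have law $\CN(\ve0,\mathbf I_M)$.

The event $\|\tilde{\ve y}^*\|\geq\sqrt m/2$ has probability tending to $1$ as $m\to\infty$. In the energy version, it fails with probability at most $(1-e^{-m/4})^{2^m}$. In the short-window version, $\mathrm{Re}\,\tilde{\ve y}^*=m^{-1/2}\sum_l|\mathrm{Re}\,\tilde y_l|$, and each summand has mean $\pi^{-1/2}>1/2$. On this event, $\|\ve s^*\|\geq\sqrt{cm/8}-\|\ve z^*\|$.

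By \eqref{eq:param}, $m\geq cm\geq A/\sqrt2$. We can thus choose $A\geq16$, depending only on $M$ and $\delta$, so that with probability at least $1-\delta/2$ all $R$ rounds satisfy
\[
\|\ve s^*\|^2\geq\max\{cm/16,\ 2\|\ve s^0\|^2\}.
\]
Condition on $\ve s$ and $\ve y_1$ in this event. The votes are independent, and node $k$ votes $1$ with probability $\Psi(c_k\|\ve s^*\|^2,c_k\|\ve s^0\|^2)$. Since $c^2m/16\geq N_{\rm v}^{-1/2}$, this probability is at least $\frac12+\kappa N_{\rm v}^{-1/2}$ by \eqref{eq:bias}. Hoeffding's inequality bounds the conditional miss probability by $\delta/2$, so the protocol is reliable.

The number of bits, $R(m+N_{\rm v})$, satisfies the upper bound in \eqref{eq:main}. The two versions use $R(m+1)$ samples and $R(2^m+1)$ slots, respectively. This completes the proof of Theorem~\ref{th:main}.

For Remark~\ref{rem:coh}, rotate the samples so that all $h_k>0$. Use the short-window version with the votes $1\{\mathrm{Re}\,\ve y_k^*>0\}$, with $N_{\rm v}=\min\{N-1,\lceil1/c\rceil\}$ and with $m=\lceil A/(c^2N_{\rm v})\rceil$. Then $cm\geq A/2$. As above, $\mathrm{Re}\,\ve s^*\geq\sqrt{cm}/4$ with high probability for large $A$. Each vote then has bias at least $N_{\rm v}^{-1/2}/3$, and the same argument applies with $\kappa=1/3$.

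\section{Proof of Lemma~\ref{lem:first}}\label{app:first}

\subsection{Part (a)}

Fix $j$. Under $Q$, the posterior of $X_j$ at $\omega$ is $\mu_{j,\omega}\propto f_{j,\omega}\gamma$. The quantity $\mathcal E(\omega)=D(\nu_{j,\omega}\|\mu_{j,\omega})$ is finite, and it is zero at the root. Write $U$ for the message at $\omega$.

If $k(\omega)=j$, both posteriors pass through the same channel. If $k(\omega)\neq j$, the posterior $\mu_{j,\omega}$ does not change. Therefore
\[
\sum_uP(u|\omega)\,\mathcal E(\omega u)-\mathcal E(\omega)=
\begin{cases}-D(P_{U|\omega}\|Q_{U|\omega}),&k(\omega)=j,\\ I_{\nu_{j,\omega}}(q^{j,\omega}),&k(\omega)\neq j.\end{cases}
\]
Multiply by $P(\omega)$ and sum over the internal vertices. Since $\mathcal E\geq0$ at the leaves,
\[
\sum_{\omega:\,k(\omega)=j}P(\omega)D(P_{U|\omega}\|Q_{U|\omega})\le I_j .
\]
Summing over $j$ gives (a), by the chain rule for relative entropy.

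\subsection{Part (b)}

Fix $j$. Put $\Lambda_j=\Lambda-\lambda_j$, $p_i=\lambda_i/\Lambda_j$ and $\bar V=\sum_{i\ne j}\sqrt{p_i}\,V_i$. By \eqref{eq:X} and \eqref{eq:Z}, for $i\neq j$,
\begin{equation}
\frac{\epsilon_iX_i}{\sqrt{1-r_i}}=\sqrt{\lambda_ir_j}\,\epsilon_jX_j+\beta_iZ_j+V_i,\qquad \beta_i=\sqrt{\lambda_i(1-r_j)} .
\label{eq:others}
\end{equation}
Let $\mathcal F=(X_j,Z_j,\epsilon)$. The probability of a transcript factorizes over the nodes, so the $V_i$, $i\ne j$, remain independent given $(\mathcal F,\Pi)$. Their conditional densities relative to $\gamma$ are bounded.

Lieb's form of the entropy power inequality \cite{dct} states that the differential entropies of independent vectors satisfy $\mathsf h(\sum_i\sqrt{p_i}V_i)\geq\sum_ip_i\mathsf h(V_i)$ when $\sum_ip_i=1$. Apply it given $(\mathcal F,\Pi)$. Given $\mathcal F$ alone, $\bar V$ and each $V_i$ have law $\gamma$, and the $V_i$ are independent. Hence
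\begin{equation}
I(\bar V;\Pi\mid\mathcal F)\le\sum_{i\ne j}p_i\,I(V_i;\Pi\mid\mathcal F)\le\frac{\lambda}{\Lambda_j}H(\Pi).
\label{eq:epi}
\end{equation}

The Gaussian vector $Z_j-\sqrt{(1-r_j)\Lambda_j}\,\bar V$ is uncorrelated with every $\beta_iZ_j+V_i$. By \eqref{eq:others}, it is independent of $(X_1,\dots,X_N,\epsilon,\Pi)$. Thus $w_j=\sqrt{(1-r_j)\Lambda_j}\,\Ex[\epsilon_j\bar V\mid X_j,\Pi]$. Jensen's inequality, \eqref{eq:mean} and \eqref{eq:epi} give
\[
\Ex\|w_j\|^2\le\Lambda_j\,\Ex\big\|\Ex[\bar V\mid\mathcal F,\Pi]\big\|^2\le2\lambda H(\Pi).
\]
Part (b) follows from \eqref{eq:w}.

\subsection{Part (c)}

We use the following result of \cite[Theorems 4 and 5 of the arXiv version]{hlps}. Let two parties hold vectors $X$ and $T$ made of i.i.d.\ Gaussian pairs with correlation $t$. Let $\Pi$ be the transcript of any randomized interactive protocol, and let $P^0$ denote the law when the same protocol is run on independent inputs with the same marginals. Put $\Delta=I(X;T)-I(X;T\mid\Pi)$. Then
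\begin{equation}
D(P_{X\Pi}\|P^0_{X\Pi})\le\Delta\le t^2I(\Pi;X,T).
\label{eq:hlps}
\end{equation}
Moreover, $\Delta$ is the sum, over all messages, of the information that the message carries about the listener's input, given the earlier messages \cite[(16)--(19)]{hlps}.

Condition on $\mathcal W=(Z_j,\epsilon_{-j})$. By \eqref{eq:others}, the input of node $i\ne j$ is then a known function of $T_i=\sqrt{\lambda_ir_j}\,\epsilon_jX_j+V_i$. Put
\[
T=\sum_{i\ne j}\sqrt{p_i}\,T_i=\sqrt{\Lambda_jr_j}\,\epsilon_jX_j+\bar V .
\]
The residuals $T_i-\sqrt{p_i}\,T=V_i-\sqrt{p_i}\,\bar V$ are independent of $(X_j,T,\epsilon_j,\mathcal W)$. A party holding $T$ can therefore simulate all nodes other than $j$, using private randomness and without knowing $\epsilon_j$.

We obtain a two-party protocol on $(X_j,T)$. Given $\epsilon_j$, the correlation is $\epsilon_jt$, where $t^2/(1-t^2)=\Lambda_jr_j$. The law $P^0$ does not depend on $\epsilon_j$. Let $\bar\Delta$ be the average of $\Delta$ over $(\mathcal W,\epsilon_j)$. The first inequality in \eqref{eq:hlps} gives $\eta_j\le\bar\Delta$.

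Let $H_j=\sum_{\omega:k(\omega)=j}P(\omega)H(U|\omega)$, so that $\sum_jH_j=H(\Pi)$. Given $(\mathcal W,\epsilon_j)$, node $j$'s own messages carry on average at most $H_j$ about $X_j$, and the other messages carry at most $\bar\Delta$. Together with \eqref{eq:epi}, this gives
\[
I(\Pi;X_j,T\mid\mathcal W,\epsilon_j)=I(\Pi;X_j\mid\mathcal W,\epsilon_j)+I(\Pi;\bar V\mid\mathcal F)\le H_j+\bar\Delta+\frac\lambda{\Lambda_j}H(\Pi).
\]
Insert this in the second inequality of \eqref{eq:hlps} and solve for $\bar\Delta$:
\[
\eta_j\le\bar\Delta\le r_j\big(\Lambda_jH_j+\lambda H(\Pi)\big)\le\lambda\Lambda H_j+\lambda_j\lambda H(\Pi).
\]
Summing over $j$ proves (c).\hfill$\square$

\section{Proof of Lemma~\ref{lem:second}}\label{app:second}

\subsection{Projections selected by the transcript}

Fix $j$. Let $e_\Pi$ be any unit vector determined by $(X_j,\Pi)$, and let $\zeta=\langle e_\Pi,Z_j\rangle$. We first show that
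\begin{equation}
\Ex\exp(\theta\zeta)\le\exp(\theta^2+\lambda b)\qquad\text{for all }\theta\in\R .
\label{eq:mgf}
\end{equation}
Condition on $X_j$ and $\epsilon$. By \eqref{eq:others}, the probability of leaf $\pi$ given $Z_j=z$ has the form
\[
p(\pi|z)=a_\pi\prod_{i\ne j}\Ex\,\varphi_{i,\pi}(\beta_iz+V_i).
\]
Here $a_\pi$ and $\varphi_{i,\pi}$ take values in $[0,1]$, and $\sum_\pi a_\pi\prod_i\varphi_{i,\pi}(x_i)=1$ for all $(x_i)$. Recall that $\beta_i^2\le\lambda<1$. With an independent $Z'\sim\gamma$, define another probability distribution on the leaves by
\[
\tilde p(\pi|z)=a_\pi\,\Ex\prod_{i\ne j}\varphi_{i,\pi}\Big(\beta_i(z+Z')+\sqrt{1-\beta_i^2}\,V_i\Big).
\]

Fix $\pi$ and a shift $y\in\R^d$, and let $\psi_i(x)=\varphi_{i,\pi}(\beta_i(z+y)+x)$. Shifting $Z'$ by $y$ and applying Jensen's inequality, we get
\[
\log\tilde p(\pi|z)=\log a_\pi+\log\Ex\Big[e^{-\langle y,Z'\rangle-\|y\|^2/2}\prod_i\mathsf T_{\beta_i}\psi_i(Z')\Big]
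\geq\log a_\pi-\frac{\|y\|^2}2+\sum_i\int\log\mathsf T_{\beta_i}\psi_i\,d\gamma .
\]
Borell's reverse hypercontractive inequality \cite{borell}, with exponents $0$ and $1-\beta^2$, states that for $\psi\geq0$,
\[
\int\log\mathsf T_\beta\psi\,d\gamma\geq\frac1{1-\beta^2}\log\int\psi^{1-\beta^2}d\gamma .
\]
For $0\le\psi\le1$ and $\beta^2\le\lambda$, the right side is at least $(1-\lambda)^{-1}\log\int\psi\,d\gamma$. Since also $a_\pi\le1$, we obtain $\log\tilde p(\pi|z)\geq(1-\lambda)^{-1}\log p(\pi|z+y)-\|y\|^2/2$. Hence
\[
p(\pi|z+y)\le e^{\|y\|^2/2}\,\tilde p(\pi|z)^{1-\lambda}.
\]
Use this with $y=\theta e_\pi$. By concavity, $\sum_\pi\tilde p(\pi|z)^{1-\lambda}\le e^{\lambda b}$. Therefore
\[
\sum_\pi\int e^{\theta\langle e_\pi,z\rangle}p(\pi|z)\,d\gamma(z)
=e^{\theta^2/2}\int\sum_\pi p(\pi|z+\theta e_\pi)\,d\gamma(z)\le e^{\theta^2+\lambda b},
\]
which proves \eqref{eq:mgf}. Averaging \eqref{eq:mgf} over $\theta\sim\mathcal N(0,1/4)$ gives
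\begin{equation}
\Ex\exp(\zeta^2/8)\le\sqrt2\,e^{\lambda b}.
\label{eq:tail}
\end{equation}

\subsection{The product bound}

Take $e_\Pi=w_j/\|w_j\|$, with an arbitrary choice when $w_j=0$. Let $\hat\epsilon_j=\Ex[\epsilon_j\mid X_j,Z_j,\epsilon_{-j},\Pi]$. Since $\zeta$ is a function of $(X_j,Z_j,\Pi)$,
\[
\|w_j\|=\Ex[\epsilon_j\zeta\mid X_j,\Pi]=\Ex[\hat\epsilon_j\zeta\mid X_j,\Pi].
\]
The sign $\epsilon_j$ is independent of $(X_j,Z_j,\epsilon_{-j})$, so Pinsker's inequality gives $\Ex\hat\epsilon_j^2\le2\eta_j$. Put $K=8\lambda b+24\log(1/\lambda)$. Using $|\hat\epsilon_j|\le1$, the inequality $x_+\le8e^{x/8}$ and \eqref{eq:tail}, we find
\[
\Ex\|w_j\|^2\le\Ex[\hat\epsilon_j^2\zeta^2]\le2K\eta_j+\Ex(\zeta^2-K)_+\le2K\eta_j+12\lambda^3 .
\]
Finally, \eqref{eq:w}, Lemma~\ref{lem:first}(c) and $H(\Pi)\le b$ give $\sum_jJ_j\le4K\lambda^2\Lambda b+12\lambda^3\Lambda$. This is the claimed bound.\hfill$\square$

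\section{Proofs of Lemmas \ref{lem:lsi} and \ref{lem:clean}}\label{app:clean}

\subsection{Proof of Lemma~\ref{lem:lsi}}

The argument is a version of the measure-capacity method \cite{br}, \cite{bgl}. By summation over the outputs, it suffices to show, for $\phi=\sqrt{q_u}$, that
\begin{equation}
\Ent_\nu(\phi^2)\le C\Big(\int\|\nabla\phi\|^2d\nu+\Gamma^*(\nu)\Big).
\label{eq:goal}
\end{equation}
Rothaus's lemma \cite[Lemma 5.1.4]{bgl} states that $\Ent_\nu((f+a)^2)\le\Ent_\nu(f^2)+2\int f^2d\nu$ for every constant $a$. Also, $\Ent_\nu$ is subadditive, because it is convex and homogeneous. Let $\phi_0$ be a median of $\phi$. It is thus enough to bound $\Ent_\nu(\psi^2)+2\int\psi^2d\nu$ for $\psi=(\phi-\phi_0)_+$ and for $\psi=(\phi_0-\phi)_+$.

For $i\geq0$ put
\[
a_i=\tfrac12(4/5)^i,\qquad W_i=a_i\log(1/a_i),\qquad t_i=\inf\{t\geq0:\nu(\psi>t)\le a_i\}.
\]
Then $0=t_0\le t_1\le\dots\le1$. Write $\psi^2=\int_0^\infty1\{\psi>t\}\,2t\,dt$. We have $\Ent_\nu(1_E)=\nu(E)\log(1/\nu(E))$ for any set $E$, and $a\mapsto a(2+\log(1/a))$ is increasing on $[0,1]$. Subadditivity therefore gives
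\begin{equation}
\Ent_\nu(\psi^2)+2\int\psi^2d\nu\le\sum_{i\geq1}a_{i-1}\Big(2+\log\frac1{a_{i-1}}\Big)t_i^2\le C\sum_{i\geq1}W_it_i^2 .
\label{eq:layer}
\end{equation}
Let $\tau_i=t_i-t_{i-1}$. For $l\le i$ we have $W_i/W_l\le(1+i-l)(4/5)^{i-l}$. Apply Young's convolution inequality to $\sqrt{W_i}\,t_i=\sum_{l=1}^i\sqrt{W_i/W_l}\,\sqrt{W_l}\,\tau_l$. This yields
\begin{equation}
\sum_{i\geq1}W_it_i^2\le C\sum_{i\geq1}W_i\tau_i^2 .
\label{eq:hardy}
\end{equation}

Suppose that $\tau_i>0$, and let $\chi_i=\min\{1,(\psi-t_{i-1})_+/\tau_i\}$. Then $\nu(\chi_i=1)\geq a_i$ and $\nu(\chi_i>0)\le a_{i-1}\le1/2$. Consider the regular binary channel $(\sin^2(\pi\chi_i/2),\cos^2(\pi\chi_i/2))$. Its output entropy is at least $W_i$. Its output entropy given the input is at most $(a_{i-1}-a_i)\log2\le W_i/4$. Its Fisher information is $\pi^2\int\|\nabla\chi_i\|^2d\nu$. The definition of $\Gamma^*$ thus gives
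\[
\frac{W_i}4\le\frac{\pi^2}{\tau_i^2}\int_{\{t_{i-1}<\psi<t_i\}}\|\nabla\phi\|^2d\nu+\Gamma^*(\nu).
\]
Multiply by $\tau_i^2$ and sum over $i$. The domains of integration are disjoint, and $\sum_i\tau_i^2\le1$. Together with \eqref{eq:layer} and \eqref{eq:hardy}, this proves \eqref{eq:goal}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:clean}}

\emph{Step 1: inserting messages.}
Each vertex $\omega$ of the given protocol corresponds to a rectangle $\prod_kA_{k,\omega}$ of values of $(Y_k)$. Put
\[
f^{\rm o}_{k,\omega}(x)=\Pr\big((x+\xi_k)/\sqrt2\in A_{k,\omega}\big).
\]
The channels $(f^{\rm o}_{k,\omega u}/f^{\rm o}_{k,\omega})_u$, with $k=k(\omega)$, are regular by \eqref{eq:smooth}. They generate $\Pi^{\rm o}$ from $(X_k)$.

After each original bit, its speaker $j$ now sends an additional \emph{cleaning message}. The original bits keep their channels and ignore these messages, so the joint law of the inputs and $\Pi^{\rm o}$ is unchanged. We choose the cleaning channels from the root downwards.

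Let $\nu$ be the posterior of $X_j$ under $P$ just after the bit, given all messages so far. Let $p>0$ be the probability of this history, and let $J'$ be the Fisher information about $X_j$ of the protocol run up to this depth. By \eqref{eq:lsi} and \eqref{eq:chain}, every regular $q$ satisfies $pI_\nu(q)\le\frac12(J'+pJ_\nu(q))$. Hence $\Gamma^*(\nu)$ is finite. Fix $\varepsilon'>0$ and choose a cleaning channel with
\[
\Gamma_\nu(q)\geq\max\{0,\ \Gamma^*(\nu)-\varepsilon'\}.
\]
Following each output of $q$ by a further channel cannot produce a value above $\Gamma^*(\nu)$. By \eqref{eq:chain}, the resulting posteriors therefore satisfy
\begin{equation}
\sum_up_u\,\Gamma^*(\nu_u)\le\varepsilon' .
\label{eq:resid}
\end{equation}
Let $\Pi'$ be the transcript of this extended smooth protocol.

\emph{Step 2: the entropy stays small.}
Let $H_j^{\rm c}$, $I_j^{\rm c}$ and $J_j^{\rm c}$ be the expected sums of $H_\nu(q)$, $I_\nu(q)$ and $J_\nu(q)$ over the cleaning messages of node $j$. Let $J_j^{\rm o}$ be the corresponding Fisher sum over its original bits, and let $J_j'$ be the quantity $J_j$ for the extended protocol. Every cleaning channel has $\Gamma_\nu(q)\geq0$. With \eqref{eq:lsi} and \eqref{eq:chain}, this gives
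\[
J_j^{\rm c}+\tfrac12H_j^{\rm c}\le I_j^{\rm c}\le I(X_j;\Pi')\le\tfrac12\big(J_j^{\rm o}+J_j^{\rm c}+J_j'\big).
\]
Hence $H_j^{\rm c}\le J_j^{\rm o}+J_j'$. The scores of the original bits are martingale differences given the inputs. By \eqref{eq:smooth},
\[
\sum_jJ_j^{\rm o}=\sum_j\Ex\|\nabla\log f^{\rm o}_{j,\Pi^{\rm o}}(X_j)\|^2\le2H(\Pi^{\rm o}\mid X_1,\dots,X_N)\le2B\log2 .
\]
Lemma~\ref{lem:first}(b) and $\lambda\Lambda\le1/4$ give $\sum_jJ_j'\le H(\Pi')/2$. Consequently
\[
H(\Pi')\le B\log2+\sum_jH_j^{\rm c}\le3B\log2+\tfrac12H(\Pi'),
\]
and so $H(\Pi')\le5B$.

\emph{Step 3: removing rare transcripts.}
Regard each bit and its cleaning message as one message, so that the tree has depth at most $B$. Call a vertex \emph{rare} if $P(\omega)<e^{-5B/\alpha}$. At each non-rare vertex, merge all rare children into one leaf, labelled ``abort''. Merging outputs preserves regularity, so this defines a smooth protocol. Let $\Pi$ be its transcript.

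Each depth has at most $e^{5B/\alpha}$ non-rare vertices. The number of leaves is therefore at most $(B+1)e^{5B/\alpha}\le e^{10B/\alpha}$. An abort implies $\log(1/P(\Pi'))>5B/\alpha$, which has probability at most $\alpha$ under $P$ by Markov's inequality. The non-rare leaves keep their probabilities under both laws. Thus
\[
\TV(P_{\Pi^{\rm o}},Q_{\Pi^{\rm o}})\le\sum_{\pi'}\big(P(\pi')-Q(\pi')\big)_+\le\alpha+\TV(P_\Pi,Q_\Pi).
\]
The posteriors at non-rare vertices are also unchanged.

\emph{Step 4: comparing the two informations.}
Fix $j$ and group the other nodes' messages into stretches. A stretch starts at the root, or at a non-rare vertex $\omega$ reached by a message of node $j$. It ends when $j$ is next due to speak or when the protocol stops. A whole stretch acts on $X_j$ as one regular channel, with input law $\nu_{j,\omega}$ and at most $e^{10B/\alpha}$ outputs.

Apply Lemma~\ref{lem:lsi} to each stretch, multiply by $P(\omega)$, and sum over the stretches and over $j$ using \eqref{eq:chain}. At the root, $\Gamma^*(\gamma)=0$ by \eqref{eq:lsi}. By \eqref{eq:resid}, the remaining terms $P(\omega)\Gamma^*(\nu_{j,\omega})$ sum to at most $B\varepsilon'$. Therefore
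\[
\sum_jI_j\le C\sum_jJ_j+Ce^{10B/\alpha}B\varepsilon' .
\]
The coefficient of $\varepsilon'$ does not depend on $\varepsilon'$, so we can make the last term at most $\varepsilon$.\hfill$\square$

\section{Proof of Theorem~\ref{th:equal}}\label{app:equal}

The term $c^{-2}N^{-1/2}$ comes from Theorem~\ref{th:main}. The last inequality holds because a maximum is at least the geometric mean. It remains to bound $Nc^2\ell^2$ from below. We may assume $\ell\ge1$ and $2c\ell\le1$.

Take all $c_k=c$, put $\rho=c/(1+c)$, and fix the coins. Each vertex is then a rectangle $\prod_kA_{k,\omega}$. Let $s\in\R^d$ be the value of the normalized source. Then
\[
\frac{P(\omega|s)}{Q(\omega)}=\prod_k\big(1+R_{k,\omega}(s)\big),\qquad
R_{k,\omega}(s)=\frac{\mathsf T_{\sqrt\rho}1_{A_{k,\omega}}(s)+\mathsf T_{\sqrt\rho}1_{A_{k,\omega}}(-s)}{2\gamma(A_{k,\omega})}-1 .
\]
For fixed $s$, each $R_{k,\omega}(s)$ is a martingale under $Q$ that starts at zero and moves only when node $k$ speaks. The final values $R_k=R_{k,\Pi}(s)$ are thus centered and uncorrelated.

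Put $\chi(s)=\sum_k\Ex_QR_k^2$. On the event $\sum_kR_k^2\le1/4$, the inequality $\log(1+x)\geq x-x^2$ applies to every $R_k$. It gives $\prod_k(1+R_k)\geq1+\sum_kR_k-\sum_kR_k^2$. The complementary event has probability at most $4\chi(s)$. Hence
\begin{equation}
\TV(P_{\Pi|s},Q_\Pi)=\Ex_Q\Big(1-\prod_k(1+R_k)\Big)_+\le\sqrt{\chi(s)}+5\chi(s).
\label{eq:chi}
\end{equation}

Let $t=1/(2\ell)\geq\rho$ and $A=A_{k,\pi}$. The Hermite expansion of $R_{k,\pi}$ has no terms of degree $0$ or $1$. Nelson's inequality $\|\mathsf T_{\sqrt t}f\|_2\le\|f\|_{1+t}$ \cite{bgl} therefore gives
\[
\int R_{k,\pi}^2\,d\gamma\le\frac{\rho^2}{t^2}\,\frac{\|\mathsf T_{\sqrt t}1_A\|_2^2}{\gamma(A)^2}\le4\rho^2\ell^2\,\gamma(A)^{-1/\ell}.
\]
Once the other inputs are fixed, node $k$ can produce at most $2^\ell$ transcripts. Thus $\Ex_Q\,\gamma(A_{k,\Pi})^{-1}\le2^\ell$, and Jensen's inequality yields $\int\chi\,d\gamma\le8Nc^2\ell^2$. Averaging \eqref{eq:chi} over $s$ and over the coins, we obtain
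\[
1-2\delta\le\sqrt{8Nc^2\ell^2}+40Nc^2\ell^2 ,
\]
which is the required lower bound.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{tandra} R. Tandra and A. Sahai. SNR walls for signal detection. \emph{IEEE J. Sel. Topics Signal Process.}, 2(1):4--17, 2008.

\bibitem{zeng} Y. Zeng and Y.-C. Liang. Eigenvalue-based spectrum sensing algorithms for cognitive radio. \emph{IEEE Trans. Commun.}, 57(6):1784--1793, 2009.

\bibitem{maya19} J. A. Maya and L. Rey Vega. Design and performance analysis of a fully distributed source detection algorithm for WSNs. arXiv:1904.06173, 2019.

\bibitem{maya20} J. A. Maya and L. Rey Vega. On fully-distributed composite tests with general parametric data distributions in sensor networks. arXiv:2003.02490, 2020.

\bibitem{ac} R. Ahlswede and I. Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Trans. Inf. Theory}, 32(4):533--542, 1986.

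\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In \emph{Proc. ACM STOC}, 2019. arXiv:1901.09100.

\bibitem{lcv} J. Liu, P. Cuff, and S. Verd\'u. Secret key generation with limited interaction. \emph{IEEE Trans. Inf. Theory}, 63(11), 2017.

\bibitem{st} K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571, 2020.

\bibitem{rya} M. R. Rahmani, M. H. Yassaee, and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{Proc. ACM STOC}, 2016. arXiv:1506.07216.

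\bibitem{hs} U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. \emph{IEEE Trans. Inf. Theory}, 65(9), 2019.

\bibitem{weiss} A. Weiss and A. Lancho. Extremum-based joint compression and detection for distributed sensing. arXiv:2603.27733, 2026.

\bibitem{gstw} U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. In \emph{Proc. IEEE FOCS}, 2023. arXiv:2307.13926.

\bibitem{austin} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128:1--119, 2018.

\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{dct} A. Dembo, T. M. Cover, and J. A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inf. Theory}, 37(6):1501--1518, 1991.

\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.

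\bibitem{br} F. Barthe and C. Roberto. Sobolev inequalities for probability measures on the real line. \emph{Studia Math.}, 159(3):481--497, 2003.

\end{thebibliography}

\end{document}
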